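# Smooth and Singular Geodesics of the Mixed L²–Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the Benamou–Brenier interpolation between the Wasserstein distance ($\theta=0$) and the $L^2$ distance ($\theta=1$) on the flat torus, for $0<\theta<1$. In dimension at most three, smooth probability densities lying above a threshold are always joined by a smooth positive geodesic. The best threshold is less than $1$ and of exact order $(1-\theta)^{1/3}$. In dimension four and higher, no lower bound less than $1$ guarantees such a geodesic.

## 1 Introduction

Benamou and Brenier gave the time-continuous form of the mass transport problem in [1], [2]. One of their reasons for keeping the time variable was that it produces a family of distances joining the Wasserstein distance to the $L^2$ distance. They computed the corresponding geodesics numerically in [3].

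Their problem reads as follows. Let $D=\mathbb R^d/\mathbb Z^d$, and call *density* a nonnegative function on $D$ with integral $1$. Given $\theta\in[0,1]$ and two smooth positive densities $\rho_0,\rho_1$, minimize

$$\int_0^1\!\!\int_D\big[(1-\theta)\rho|v|^2+\theta(\partial_t\rho)^2\big]\,dx\,dt \tag{1}$$

over the fields $\rho\ge0$ and $v$ such that

$$\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \rho(0,\cdot)=\rho_0,\qquad \rho(1,\cdot)=\rho_1. \tag{2}$$

We call the minimizer the *geodesic*. It is *classical* if $\rho$ and $v$ are $C^\infty$ and $\rho>0$ on $[0,1]\times D$. As observed in [1], the formal optimality condition is a Boussinesq equation without gravity:

$$(1-\theta)(\partial_t+v\cdot\nabla)v+\theta\,\partial_{tt}\nabla\rho=0. \tag{3}$$

The two extreme cases are well understood. For $\theta=1$ the optimal density is the linear interpolant. For $\theta=0$, the theory of Caffarelli [4], in the periodic form due to Cordero-Erausquin [5], shows that the optimal map is a smooth diffeomorphism. Hence:

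**Theorem 1.1 (known).** *For $\theta=0$ and $\theta=1$, in every dimension, the optimal density between two smooth positive densities is smooth and positive.*

We ask whether this remains true for $0<\theta<1$. Let $\delta_d(\theta)$ be the infimum of the numbers $\delta\in(0,1]$ such that any two smooth densities $\rho_0,\rho_1\ge\delta$ are joined by a classical geodesic. No bound is imposed on their heights or their derivatives. Theorem 1.1 suggests that $\delta_d(\theta)=0$, but this is never the case.

**Theorem 1.2.** *Let $0<\theta<1$. If $d\le3$, then $\delta_d(\theta)<1$ and, with an absolute constant $C$,*

$$\tfrac15(1-\theta)^{1/3}\le\delta_d(\theta)\le C(1-\theta)^{1/3}.$$

*If $d\ge4$, then $\delta_d(\theta)=1$.*

This follows from two more precise statements, in which $0<\theta<1$ and $\varepsilon=\theta/(1-\theta)$.

**Theorem 1.3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $d\le3$, and let $\rho_0,\rho_1\ge\delta>0$ be smooth densities such that*

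$$\|\rho_1-\rho_0\|_{L^1}\le c_0\,\delta\,\min\{(\varepsilon\delta)^{1/2},(\varepsilon\delta)^3\}. \tag{4}$$

*Then the geodesic is classical, solves (3), and satisfies $\rho\ge(1-t)\rho_0+t\rho_1-\delta/2$.*

**Theorem 1.4.** *Let $0<\delta<1$.*

*(a) If $d\ge1$ and $64\,\varepsilon\delta^3<(1-\delta)^2$, there are smooth densities $\rho_0,\rho_1\ge\delta$ whose geodesic reaches vacuum, in the sense that $\operatorname{ess\,inf}\rho=0$.*

*(b) If $d\ge4$, there is a smooth density $\rho_0\ge\delta$ whose geodesic to the uniform density $\rho_1=1$ is not classical.*

To deduce Theorem 1.2, note that $\|\rho_1-\rho_0\|_{L^1}\le2(1-\delta)$. Thus (4) is automatic when $\delta$ is close enough to $1$, and also when $\varepsilon\delta^3\ge4/c_0^2$. This gives the upper bounds. The hypothesis of (a) holds for $\delta\le\frac15(1-\theta)^{1/3}$, and (b) settles the case $d\ge4$.

**-The two limits**

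Part (a) also gives $\delta_d(\theta)\ge1-8\sqrt\varepsilon$. The threshold therefore tends to $1$ as $\theta\to0$, although none is needed at $\theta=0$. As $\theta\to1$, it tends to $0$ exactly when $d\le3$.

**-Origin of the vacuum and of the critical dimension**

A flux $m$ costs $|m|^2/\rho$, so a geodesic adds mass where the flux is large. That mass is drawn from the places where the fluid is at rest, and these may run dry. The added mass is quadratic in the velocity, which makes the energy quartic in the gradient of the velocity potential. The relevant space is then $W^{1,4}(D)$, which embeds in $L^\infty$ only for $d\le3$.

**-Relationship with other time-continuous problems**

We know of no earlier theorem on the regularity or the singularities of the geodesics of (1) for $0<\theta<1$. The closest results concern costs where $(\partial_t\rho)^2$ is replaced by a function of $\rho$. Sobolev estimates are proved in [6]. For entropy-like functions, smooth solutions are obtained in [7], [8], [9], through a transformation of P.-L. Lions which leads to a scalar second order elliptic equation. The term $\partial_{tt}\rho$ prevents that reduction here. Evaluation at a stagnation point forced by symmetry, which we use in Section 4, is a familiar device for Cauchy problems; see [10] for another Boussinesq system.

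**-Relationship with elliptic systems**

We eliminate $\rho$ and obtain an elliptic system in $x$ whose components are indexed by $t$. It lacks the structure of Uhlenbeck [11], and convexity alone does not give regularity in dimension three [12]. We use instead the method of Cordes [13], developed for systems by Koshelev [14]. It requires a certain ratio to exceed $5/4$. The main new ingredient, Lemma 3.2, yields the ratio $101/80$ when time carries the weight $\sqrt{t(1-t)}$.

**-Questions left open**

We do not claim that the exponent $3$ in (4) is optimal. In Theorem 1.4(b), we do not decide whether the geodesic reaches vacuum or only loses smoothness.

## 2 Justification of the optimality system

From now on $0<\theta<1$, and the data are smooth with $\rho_0,\rho_1\ge\delta>0$. Our notation is as follows.

- $\iint$ is the integral over $(0,1)\times D$, $\langle u\rangle=\int_Du\,dx$, $\bar u=\int_0^1u\,dt$, and $u_t=\partial_tu$.
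- $\|u\|_p$ is the $L^p$ norm in all the variables on which $u$ depends.
- $\mathsf H=L^2(0,1)$, $\omega(t)=\sqrt{t(1-t)}$, and $|u|_\omega^2=\int_0^1\omega|u|^2dt$. For a function of $(t,x)$, the norms $|u|_{\mathsf H}$ and $|u|_\omega$ are functions of $x$.
- $f=\rho_1-\rho_0$, $\ \ell=\rho_0+tf$, $\ \sigma=\rho-\ell$, $\ m=\rho v$, and $w=|v|^2/2$.
- $G(t,t')=\min(t,t')(1-\max(t,t'))$ is the Dirichlet Green function of $-\partial_{tt}$. The same letter denotes the associated operator.

Up to a constant factor and an additive constant, the cost (1) is

$$\iint\Big[\frac{|m|^2}{2\rho}+\frac\varepsilon2\sigma_t^2\Big]. \tag{5}$$

Its optimality system is (2) together with

$$v=\nabla\phi,\qquad \phi_t+w+\varepsilon\rho_{tt}=0. \tag{6}$$

The gradient of the last equation is (3). We always normalize $\iint\phi=0$.

**Lemma 2.1.** *The geodesic exists and is unique. A smooth solution of (2), (6) with $\rho>0$ is the geodesic. Conversely, if the geodesic has $\operatorname{ess\,inf}\rho>0$, then (6) holds in distributions for some $\phi\in L^2(0,1;H^1(D))$, and $\iint2\rho w=\iint\phi\rho_t$. If the geodesic is classical, $\phi$ is smooth.*

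*Proof.* The pair $(\rho,m)=(\ell,-\nabla\Delta^{-1}f)$ has finite cost. Along a minimizing sequence, $\rho$ is bounded in $H^1(0,1;L^2)$ and $m$ in $L^{4/3}$. The cost is convex and lower semicontinuous, so a minimizer exists. Strict convexity determines first $\rho_t$, then $m$.

Let $(\rho,\phi)$ be a smooth solution and put $\psi=\phi+\varepsilon\rho_t$, so that $\psi_t=-w$. Any competitor $(\tilde\rho,\tilde m)$ satisfies

$$\iint\Big[\frac{|\tilde m|^2}{2\tilde\rho}+\frac\varepsilon2\tilde\rho_t^2\Big]\ge\iint\Big[\tilde m\cdot v-\tilde\rho w+\varepsilon\rho_t\tilde\rho_t-\frac\varepsilon2\rho_t^2\Big]=\iint\Big[(\psi\tilde\rho)_t-\frac\varepsilon2\rho_t^2\Big].$$

The right side does not depend on the competitor, and equality holds for $(\rho,\rho v)$.

Suppose now that the geodesic is bounded below by a positive constant. Then $v\in L^2$. Varying $m$ by smooth divergence-free fields gives $v=\nabla\phi$. We choose the spatial mean of $\phi$ so that $\langle\phi\rangle_t=-\langle w\rangle$; then $\phi$ is smooth if $v$ is. Vary $(\rho,m)$ in the direction $(\zeta,-\nabla\Delta^{-1}\zeta_t)$, where $\zeta$ is a test function with $\langle\zeta\rangle=0$. This gives $\iint[(\phi+\varepsilon\rho_t)\zeta_t-w\zeta]=0$, hence (6). Finally, varying $m$ in the divergence-free direction $m+\nabla\Delta^{-1}\rho_t$ gives $\iint2\rho w=\iint\phi\rho_t$. ∎

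By uniqueness, the geodesic inherits the symmetries of the data. In particular, adding variables on which the data do not depend leaves it unchanged. It is thus enough to prove Theorem 1.3 for $d=3$, Theorem 1.4(a) for $d=1$, and Theorem 1.4(b) for $d=4$.

We record some identities, valid whenever $\operatorname{ess\,inf}\rho>0$. For almost every $x$, (6) says that

$$\int_0^1\zeta w\,dt=\int_0^1\zeta'(\phi+\varepsilon\sigma_t)\,dt\qquad\text{for all }\zeta\in H_0^1(0,1). \tag{7}$$

The choice $\zeta=G(t,\cdot)$ gives

$$\varepsilon\sigma=\Phi+W,\qquad\text{where}\quad \Phi(t,x)=t\bar\phi(x)-\int_0^t\phi(t',x)\,dt',\quad W=Gw\ge0. \tag{8}$$

The choice $\zeta=\sigma(\cdot,x)$ gives

$$\mathcal E(x):=\int_0^1\big[(\rho+\ell)w+\varepsilon\sigma_t^2\big]dt=\int_0^1\big[2\rho w-\phi\sigma_t\big]dt. \tag{9}$$

By Lemma 2.1,

$$E:=\int_D\mathcal E\,dx=\int_Df\bar\phi\,dx. \tag{10}$$

Since $\langle\phi\rangle_t=-\langle w\rangle$, Poincaré's inequality gives

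$$\iint w\le E/\delta,\qquad\|\phi\|_2\le C\big(E/\delta+\sqrt{E/\delta}\big). \tag{11}$$

## 3 The construction of smooth geodesics

We prove Theorem 1.3 by continuation. Sections 3.1–3.3 provide a priori estimates for classical geodesics.

### 3.1 The lower bound

Set $g(x)=\int_0^1|v|\,dt$ and $V(x)=\int_0^1\omega^{4/3}w\,dt$. The function $\omega^{4/3}$ belongs to $H_0^1(0,1)$ and its reciprocal is integrable. By the Cauchy–Schwarz inequality and (7),

$$|\nabla\bar\phi|\le g,\quad|\nabla\Phi|\le g,\quad g^2\le CV,\quad V=\int_0^1(\omega^{4/3})'(\phi+\varepsilon\sigma_t)\,dt. \tag{12}$$

**Lemma 3.1.** *For a classical geodesic put $\lambda=\varepsilon\delta$, $Y=E/\delta$ and $Z=\|g\|_4$. Then, with $C$ depending only on $d$,*

$$Z^2\le C\big(Y+\sqrt{(1+\lambda)Y}\big). \tag{13}$$

*If $d\le3$ and (4) holds with $c_0$ small enough, then*

$$|\Phi|\le\varepsilon\delta/2000,\qquad\text{and hence}\qquad\rho\ge\ell-\delta/2+W/\varepsilon. \tag{14}$$

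*Proof.* We have $\langle V\rangle\le Y$. By (12) and Poincaré's inequality,

$$\|V-\langle V\rangle\|_2\le C(\|v\|_2+\varepsilon\|\sigma_t\|_2)\le C\sqrt{(1+\lambda)Y}.$$

Since $Z^2\le C\|V\|_2$, this proves (13).

Let $d\le3$ and $\mu=\|f\|_1/\delta$. By Morrey's inequality, the spatial oscillations of $\bar\phi$ and $\Phi$ are at most $CZ$. So (10) gives $Y\le C\mu Z$, and (13) gives

$$Z\le C\big(\mu+((1+\lambda)\mu)^{1/3}\big).$$

As $\langle\sigma\rangle=0$, we have $|\langle\Phi\rangle|=\langle W\rangle\le Y$. Therefore $|\Phi|\le C(1+\mu)Z$.

If $\lambda\ge1$, then (4) gives $Z\le Cc_0^{1/3}\lambda^{1/2}$ and $1+\mu\le2\lambda^{1/2}$. If $\lambda\le1$, it gives $Z\le Cc_0^{1/3}\lambda$ and $1+\mu\le2$. In both cases $|\Phi|\le Cc_0^{1/3}\lambda$. ∎

This fixes $c_0$. The proof also bounds $E$, hence $\|v\|_2$ and $\|\phi\|_2$, in terms of $\varepsilon$ and $\delta$.

### 3.2 Two weighted inequalities

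The first inequality involves time only. For vectors $b,e$ let

$$Q(b,e)=|e|^2+\tfrac{10}3\,b\cdot e+\tfrac3{10}|b|^2.$$

This quadratic form is indefinite.

**Lemma 3.2.** *Let $R$ be smooth, positive and concave on $[0,1]$, and let $w=-R''$. Let $b$ be a smooth vector function with $b(0)=b(1)=0$. Suppose that $-(Rb)''=w(b+e)$, where $e$ is measurable and $w|e|^2$ is bounded. Then*

$$\int_0^1\omega\,w\,Q(b,e)\,dt\ge0.$$

*Proof.* Let $\tau=\log\frac t{1-t}$, so that $dt=\omega^2d\tau$, and denote $d/d\tau$ by a dot. Since $\omega''=-1/(4\omega^3)$, every function $y$ satisfies $\omega^3(\omega y)''=\ddot y-y/4$. Put

$$N=R/\omega,\qquad\nu=\omega^3w/N\ge0,\qquad p=\dot N/N,\qquad z=\dot b.$$

Then $\omega w\,dt=\nu N\,d\tau$, and the equations for $R$ and $Rb$ become

$$\ddot N=(\tfrac14-\nu)N,\qquad\dot z=-2pz-\nu e.$$

Concavity and positivity give $-1/(1-t)\le R'/R\le1/t$. As $p=\omega^2R'/R+t-\frac12$, we get $|p|\le\frac12$.

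Write $[\![h]\!]=\int_{\mathbb R}hN\,d\tau$. At both ends $N=O(\omega^{-1})$ and $b,z=O(\omega^2)$, so $\dot N|b|^2$, $Nb\cdot z$ and $\dot N|z|^2$ tend to zero. Integrating their derivatives, we obtain

$$\begin{aligned}
[\![\nu|b|^2]\!]&=[\![\tfrac14|b|^2+2p\,b\cdot z]\!],\\
[\![\nu\,b\cdot e]\!]&=[\![|z|^2-p\,b\cdot z]\!],\\
[\![\nu(|z|^2+2p\,z\cdot e)]\!]&=[\![(\tfrac14-4p^2)|z|^2]\!].
\end{aligned}$$

Since $|z|^2+2p\,z\cdot e\ge-|e|^2/4$, the third identity implies $[\![\nu|e|^2]\!]\ge[\![(16p^2-1)|z|^2]\!]$. Consequently

$$[\![\nu Q]\!]\ge[\![(16p^2+\tfrac73)|z|^2-\tfrac{41}{15}\,p\,b\cdot z+\tfrac3{40}|b|^2]\!].$$

Now $16p^2+\frac73\ge\frac{76}3p^2$, and $(\frac{41}{15})^2<\frac{38}5=4\cdot\frac{76}3\cdot\frac3{40}$. So the last integrand is nonnegative. ∎

The second inequality involves space only. It goes back to Cordes [13]. We include a proof because the constant matters.

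**Lemma 3.3.** *For $0<\alpha<1/4$ and $u\in C_c^\infty(\mathbb R^3)$,*

$$\int\frac{|\nabla^2u|^2}{|x|^{1+2\alpha}}\,dx\le A_\alpha\int\frac{|\Delta u|^2}{|x|^{1+2\alpha}}\,dx,\qquad A_\alpha=1+\frac{4(1+2\alpha)^2}{(4-3\alpha-\alpha^2)^2}.$$

*In particular $A_\alpha\to5/4$ as $\alpha\to0$.*

*Proof.* Put $r=|x|$ and $a=1+2\alpha$. Subtract from $u$ its affine Taylor polynomial at $0$, so that $u=O(r^2)$ at $0$ and $u$ is affine near infinity. Two integrations by parts give

$$\int\big(|\nabla^2u|^2-|\Delta u|^2\big)r^{-a}dx=\int\big(a^2|\nabla_{\rm tan}u|^2-2a|\partial_ru|^2\big)r^{-a-2}dx,$$

where $\nabla_{\rm tan}u$ is the part of $\nabla u$ tangent to the spheres.

Expand in spherical harmonics and apply Plancherel's theorem in $\log r$. This reduces the estimate to the modes $r^zY_k$ with $\operatorname{Re}z=1+\alpha$. With $\Lambda=k(k+1)$, the multiplier of the last integral is

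$$a^2\Lambda-2a|z|^2\le a^2(\Lambda-2),$$

which is nonpositive for $k\le1$. For $k\ge2$, the multiplier of $\int|\Delta u|^2r^{-a}dx$ is

$$|z-k|^2|z+k+1|^2\ge(\Lambda-2-3\alpha-\alpha^2)^2.$$

The quotient of these two bounds is largest for $\Lambda=6$, where it equals $A_\alpha-1$. ∎

We fix $\alpha\in(0,1/4)$ such that $A_\alpha<(28/25)^2=1.2544$.

### 3.3 The Hölder estimate

**Proposition 3.4.** *Let $d=3$ and assume (4). For a classical geodesic, the norm of $\phi$ in $C^{1,\alpha}(D;\mathsf H)$ is bounded in terms of $\varepsilon$, $\delta$ and the $C^1$ norms of $\rho_0,\rho_1$.*

*Proof.* Constants may depend on these quantities.

**Step A: the lower order terms.** Let $R=\varepsilon\ell+W$ and $b=\nabla W/R$. By (8), the continuity equation reads

$$\Delta\phi=-\frac R{\varepsilon\rho}\,v\cdot b+F,\qquad F=-\frac{\rho_t+v\cdot(\nabla\ell+\nabla\Phi/\varepsilon)}\rho. \tag{15}$$

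By (14), $|R/(\varepsilon\rho)-1|\le10^{-3}$ and $\rho\ge c(1+W)$. We claim that

$$|F|_\omega\le C\big(1+|\phi|_\omega+|v|_\omega^{3/2}\big). \tag{16}$$

The kernel $\Gamma=|\partial_{t'}G|$ satisfies $\Gamma\le1$ and $\Gamma(t,t')\,\omega(t')^2\le G(t,t')$. Since $\omega^{-3/2}$ is integrable, Hölder's inequality gives

$$|\nabla\Phi|\le\int_0^1\Gamma|v|\,dt'\le\int_0^1(\Gamma\omega^2|v|^2)^{1/4}(\omega|v|^2)^{1/4}\omega^{-3/4}dt'\le CW^{1/4}|v|_\omega^{1/2}.$$

Hence $|v\cdot\nabla\Phi/\rho|_\omega\le C|v|_\omega^{3/2}$.

Next, $|\partial_tG|\le G/\omega(t)^2$ and $G\le\omega(t)\omega(t')$, so that

$$|W_t|\le W/\omega^2,\qquad W\le\omega|v|_\omega^2. \tag{17}$$

Thus $|W_t|/\rho\le CW^{3/4}\omega^{-2}\le C\omega^{-5/4}|v|_\omega^{3/2}$, and $|\omega^{-5/4}|_\omega$ is finite. Finally $\varepsilon\rho_t=\varepsilon f+\bar\phi-\phi+W_t$ and $|\bar\phi|\le C|\phi|_\omega$. This proves (16).

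**Step B: the Cordes condition.** Fix $x$ and let $M=\nabla^2\phi$. We have $-R_{tt}=w$ and $-(Rb)_{tt}=\nabla w=Mv$. So Lemma 3.2 applies, with $e=Mv/w-b$ where $w>0$ and $e=0$ elsewhere.

Put $q=\Delta\phi+v\cdot b$. At a time where $v\ne0$, take an orthonormal frame whose first vector is $v/|v|$, and let $\tilde M=M-\frac q2\operatorname{diag}(0,1,1)$. Then

$$\tilde M_{1j}=\tfrac12|v|(b_j+e_j),\qquad\tilde M_{22}+\tilde M_{33}=-\tfrac12|v|(3b_1+e_1).$$

It follows that

$$\begin{aligned}
\frac{|\tilde M|^2}{|v|^2}&\ge\tfrac14(b_1+e_1)^2+\tfrac18(3b_1+e_1)^2+\tfrac12\sum_{j=2,3}(b_j+e_j)^2\\
&=\tfrac38Q(b,e)+\tfrac{101}{80}b_1^2+\sum_{j=2,3}\Big[\tfrac18(e_j-b_j)^2+\tfrac{21}{80}b_j^2\Big].
\end{aligned}$$

Multiply by $\omega|v|^2$, integrate in time, and use Lemma 3.2. We find

$$\sqrt{101/80}\;|v\cdot b|_\omega\le|M|_\omega+|q|_\omega.$$

By (15), $|q|\le10^{-3}|v\cdot b|+|F|$ and $|\Delta\phi|\le1.001\,|v\cdot b|+|F|$. Since $\sqrt{101/80}>1.123$ and $1.001/1.122<25/28$, we conclude that

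$$|\Delta\phi|_\omega\le\tfrac{25}{28}|\nabla^2\phi|_\omega+2|F|_\omega. \tag{18}$$

**Step C: the weighted Hölder norm.** Let $X=1+\sup_D(|\phi|_\omega+|v|_\omega)$. Given $x_0$, let $u=\zeta\phi$, where $\zeta(x)$ is a cutoff equal to $1$ on $B(x_0,1/8)$ and supported in $B(x_0,1/4)$. On the latter ball, (16) and (18) give

$$|\Delta u|_\omega\le\tfrac{25}{28}|\nabla^2u|_\omega+C\big(X+|v|_\omega^{3/2}\big).$$

The weight $|x-x_0|^{-1-2\alpha}$ is locally square integrable, and $\big\||v|_\omega^3\big\|_2\le X^2\|v\|_2\le CX^2$. So the last term has weighted $L^2$ norm at most $CX$.

Apply Lemma 3.3 at each time and integrate against $\omega\,dt$. Because $\frac{25}{28}\sqrt{A_\alpha}<1$, the second derivatives on the right can be absorbed. Hence

$$\int_{B(x_0,r)}|\nabla v|_\omega^2\,dx\le CX^2r^{1+2\alpha}\qquad(r\le1/8).$$

Morrey's growth theorem [15, Theorem 7.19], applied to the scalar products of $v$ with unit vectors of $L^2(\omega\,dt)$, yields

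$$|v(\cdot,x)-v(\cdot,y)|_\omega\le CX|x-y|^\alpha.$$

Comparing $v$ and $\phi$ with their means on balls of radius $r$, and using their $L^2$ bounds, we get $X\le Cr^{-3/2}+Cr^\alpha X$. A small choice of $r$ gives $X\le C$. By (8), $\rho(t,\cdot)$ is now bounded in $C^\alpha(D)$, uniformly in $t$.

**Step D: removal of the weight.** At each time,

$$\phi-\varepsilon\nabla\cdot(\rho\nabla\phi)=\psi,\qquad\psi=\varepsilon f+\bar\phi+W_t. \tag{19}$$

The maximum principle and the scalar estimate [15, Theorem 8.32] give

$$\|\phi(t)\|_{C^{1,\alpha}}\le C\|\psi(t)\|_\infty\le C\big(1+\|W_t(t)\|_\infty\big).$$

By (17) the right side is at most $C/\omega$, so $w\le C/\omega^2$. Inserting this in $W_t=\int\partial_tG\,w\,dt'$ improves the bound to $C\log(1/\omega)$, which is square integrable in time. ∎

### 3.4 Continuation

Formula (8) expresses the density as a function of the potential:

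$$\rho[\phi]=\ell+\varepsilon^{-1}\Big(t\bar\phi-\int_0^t\phi\,dt'+\tfrac12G|\nabla\phi|^2\Big).$$

System (2), (6) is equivalent to

$$\mathcal N(\phi):=-\nabla\cdot(\rho[\phi]\nabla\phi)-\partial_t\rho[\phi]=0.$$

Since $G$ maps $L^1(0,1)$ into $H_0^1(0,1)$, the map $\mathcal N$ is a continuous polynomial from $C^{2,\alpha}(D;\mathsf H)$ to $C^\alpha(D;\mathsf H)$. Moreover $\iint\mathcal N(\phi)=0$. Its differential is

$$\mathcal L\xi=-\nabla\cdot(\rho\nabla\xi+\varrho v)-\varrho_t,\qquad\varepsilon\varrho=t\bar\xi-\int_0^t\xi\,dt'+G(v\cdot\nabla\xi).$$

This is a divergence form operator in $x$ whose coefficients are bounded operators on $\mathsf H$. They are of class $C^{j,\alpha}$ when $\phi\in C^{j+1,\alpha}(D;\mathsf H)$. If $\inf\rho>0$, the principal part satisfies the Legendre condition, because

$$\int_0^1\big[\rho|p|^2+\varepsilon^{-1}(v\cdot p)\,G(v\cdot p)\big]dt\ge(\inf\rho)\,|p|_{\mathsf H}^2\qquad(p\in\mathsf H^3).$$

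We use the Schauder theorem for such systems [16, Chapter 5] in the following form. Let $j\ge0$, let the coefficients be $C^{j,\alpha}$, and let $\xi\in H^1$ solve $\mathcal L\xi=\nabla\cdot h+h_0$ with $h\in C^{j,\alpha}$ and $h_0\in C^{\max(j-1,0),\alpha}$. Then $\xi\in C^{j+1,\alpha}$, with a bound in terms of these norms, the ellipticity constant and $\|\xi\|_2$.

Campanato's proof of this theorem applies unchanged to $\mathsf H$-valued functions. It uses only the Lax–Milgram lemma, the Caccioppoli, Poincaré and Sobolev inequalities, and the integral characterization of Hölder spaces. All of these hold with values in a Hilbert space.

*Higher regularity.* Let $\phi\in C^{2,\alpha}(D;\mathsf H)$ solve $\mathcal N(\phi)=0$ with $\inf\rho>0$. Differentiation gives

$$\mathcal L\,\partial_i\phi=\nabla\cdot(v\,\partial_i\ell)+\partial_if.$$

By induction $\phi\in C^\infty(D;\mathsf H)$. Then $\rho$, and the function $\psi$ of (19), belong to $C([0,1];H^k(D))$ for every $k$.

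For $k\ge3$, the first equation of (19) defines $\phi(t)\in H^{k+1}$ as a smooth function of $(\rho(t),\psi(t))\in H^k\times H^k$. Therefore

$$\varepsilon\rho_t=\psi-\phi,\qquad\psi_t=-|\nabla\phi|^2/2$$

is a smooth differential equation in $H^k\times H^k$, and $(\rho,\phi)$ is smooth on $[0,1]\times D$. All its norms are controlled by the data, $\inf\rho$, and the norm of $\phi$ in $C^{1,\alpha}(D;\mathsf H)$.

*Invertibility.* At such a solution, the definition of $\varrho$ gives

$$\iint\xi\,\mathcal L\xi=\iint\big[\rho|\nabla\xi|^2+\varepsilon\varrho_t^2\big],\qquad\xi-\bar\xi=-\varepsilon\varrho_t+\partial_tG(v\cdot\nabla\xi).$$

Together with Poincaré's inequality for $\bar\xi$, these show that $\mathcal L$ is coercive on $\{\xi\in H^1(D;\mathsf H):\iint\xi=0\}$. By the Lax–Milgram lemma and the Schauder theorem, $\mathcal L$ is an isomorphism between the mean zero subspaces of $C^{2,\alpha}(D;\mathsf H)$ and $C^\alpha(D;\mathsf H)$.

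*Proof of Theorem 1.3.* Consider the set of $\kappa\in[0,1]$ for which the geodesic from $\rho_0$ to $\rho_0+\kappa f$ is classical. All these pairs are bounded below by $\delta$ and satisfy (4). The set contains $0$. It is open by the implicit function theorem, higher regularity and Lemma 2.1. It is closed because (14), Proposition 3.4 and higher regularity give uniform bounds on $1/\rho$ and on all derivatives. Hence it contains $1$. The lower bound on $\rho$ is contained in (14). ∎

## 4 Singular geodesics

We prove Theorem 1.4 with two families of hollow peaks. Fix a smooth radial probability density $\beta$ on $\mathbb R^d$ supported in $\{1\le|x|\le2\}$. For small $s>0$, regard $\beta_s(x)=s^{-d}\beta(x/s)$ as a function on $D=[-\frac12,\frac12)^d$. Put $\eta=1-\delta$. Constants may depend on $\varepsilon,\delta,\beta$, but not on $s$.

In both examples the data are even. So $\rho$ is even and $m$ is odd in $x$.

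### 4.1 Example 1: vacuum in dimension one

Let $d=1$ and

$$\rho_0=\delta+\eta\beta_s(x),\qquad\rho_1=\delta+\eta\beta_s(x-\tfrac12).$$

Suppose that $\operatorname{ess\,inf}\rho>0$ for each member of a sequence $s\to0$. We show that $64\varepsilon\delta^3\ge\eta^2$, which proves Theorem 1.4(a).

Since $m$ is odd, $m(t,x)=-\int_0^x\rho_t\,dy$. For fixed $s$,

$$W(\tfrac12,x)\le|x|\,\|\rho_t\|_2^2\,(\operatorname{ess\,inf}\rho)^{-2}\longrightarrow0\qquad\text{as }x\to0.$$

The function $\Phi(\frac12,\cdot)\in H^1(D)$ is continuous, and $\sigma\ge-\delta$ near $0$. Thus (8) gives

$$\Phi(\tfrac12,0)\ge-\varepsilon\delta. \tag{20}$$

We now let $s\to0$. Set $a=\eta/(2\delta)$, $J=\{2s<|x|<\frac12-2s\}$ and $U=a\operatorname{sgn}(x)\mathbf 1_J$. The mean flux $\bar m=-\int_0^xf$ satisfies $|\bar m|\le\delta a$, and $\bar m=\delta U$ on $J$. Comparison with the competitor $(\ell,\bar m)$ shows that the minimum of (5) is at most $\delta a^2/2$. Expanding the square, we deduce

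$$\iint\Big[\frac\rho2|v-U|^2+\frac\varepsilon2\sigma_t^2\Big]\le\frac{\delta a^2}2(1-|J|)+\frac{a^2}2\int_J\bar\sigma\,dx.$$

The right side tends to zero, because $\langle\sigma\rangle=0$, $\|\sigma\|_2\le C$ and $|J|\to1$. Hence $\rho\to\delta$ and $v\to a\operatorname{sgn}x$ in measure.

By (10) and (11), $\frac\delta2\|v\|_2^2\le E\le\|v\|_2$. So $v$ is bounded in $L^2$ and converges in $L^1$. Its limit does not depend on time, so $\partial_x\Phi(\frac12,\cdot)\to0$ in $L^1(D)$. Using $\langle\Phi\rangle=-\langle W\rangle$ and Fatou's lemma, we obtain

$$\limsup_{s\to0}\Phi(\tfrac12,0)=-\liminf_{s\to0}\langle W(\tfrac12,\cdot)\rangle\le-\frac{a^2}2\int_0^1G(\tfrac12,t)\,dt=-\frac{\eta^2}{64\delta^2}.$$

With (20), this is the required inequality. ∎

### 4.2 Example 2: no threshold in dimension four

Let $d=4$, $L=\log(1/s)$, and

$$\rho_0=\delta+\eta\beta_s,\qquad\rho_1=1.$$

Suppose that the geodesic is classical. Then $v(t,0)=0$, so $W(t,0)=0$, and (8) gives

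$$\Phi(t,0)\ge-\varepsilon\ell(t,0)\ge-\varepsilon\qquad(0\le t\le1). \tag{21}$$

We contradict this for small $s$.

**Step A: upper bounds.** The field $m^0=-\nabla\Delta^{-1}f$ satisfies $|m^0|\le C(s+|x|)^{-3}$, so $\|m^0\|_{4/3}\le CL^{3/4}$. By (10) and (12), $E=\int m^0\cdot\nabla\bar\phi\le CL^{3/4}Z$. By (13), $Z\le C(1+E^{1/2})$. Therefore

$$E\le CL^{3/2}. \tag{22}$$

Let $K(t)=\int_D[\rho w+\frac\varepsilon2\sigma_t^2]\,dx$, so that $\bar K$ is the minimum of (5). Put $h=(s+|x|)^{-2}$. Then $\langle h\rangle\le C$ and $\|h\|_2^2\le CL$. Choose $\gamma>0$, independent of $s$, with $\gamma\langle h\rangle\le\delta/2$, and take the competitor

$$\tilde\sigma=\gamma\,\omega^{4/3}(h-\langle h\rangle),\qquad\tilde\rho=\ell+\tilde\sigma,\qquad\tilde m=m^0-\nabla\Delta^{-1}\tilde\sigma_t.$$

We have $\tilde\rho\ge\delta/2+\gamma\omega^{4/3}h$, $\ \|\tilde\sigma_t\|_2^2\le CL$ and $\int|m^0|^2/h\le CL$. Hence

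$$\bar K\le CL. \tag{23}$$

**Step B: the peak falls below the linear interpolant.** Let $u(x)=\log\max(2s,|x|)$. Then

$$\int fu\ge\eta L-C,\qquad\|u\|_2+\|\nabla u\|_2\le C,\qquad\|\nabla u\|_4^4\le CL.$$

On the support of $\nabla u$ we have $\ell\le1$. By (23), $\|\sigma(t)\|_2\le C\sqrt{(1-t)L}$. So $\int\rho|\nabla u|^2\le C(1+L\sqrt{1-t})$.

The continuity equation gives $\int fu=\int\rho v\cdot\nabla u-\int\sigma_tu$. For small $s$, the Cauchy–Schwarz inequality then yields

$$L^2\le CK(t)\big(1+L\sqrt{1-t}\big).$$

If $0<\tau<1$ and $L\ge\tau^{-1/2}$, it follows that

$$\int_{1-\tau}^1(K-\bar K)\,dt\ge(c\sqrt\tau-C\tau)L.$$

Fix $\tau$, independent of $s$, for which the coefficient is positive, and put $t_0=1-\tau$.

By (2) and (6), the energy $\int_D[\rho w+\frac\varepsilon2\rho_t^2]\,dx$ is constant in time. Equivalently, $K+\varepsilon\int f\sigma_t=\bar K$. Integrate this over $(t_0,1)$, and use $f=\eta(1-\beta_s)$, $\langle\sigma\rangle=0$ and $\Phi\le\varepsilon\sigma$. We get

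$$\int\beta_s\,\Phi(t_0,x)\,dx\le\varepsilon\int\beta_s\,\sigma(t_0,x)\,dx=-\frac1\eta\int_{t_0}^1(K-\bar K)\,dt\le-cL. \tag{24}$$

**Step C: passage to the centre.** We use Widman's hole-filling argument [17]. Write $B_r=B(0,r)$ and

$$E_r=\int_{B_r}\mathcal E\,dx,\qquad P=|\phi|_{\mathsf H},\qquad T=P+\varepsilon|\sigma_t|_{\mathsf H}.$$

By (11), (22) and Sobolev's inequality, $\|P\|_4\le CL^{3/2}$. With (12), this gives

$$\int_{B_r}P^2\le Cr^2L^3,\qquad|\nabla\Phi|^4\le CT^2\le C(\mathcal E+P^2). \tag{25}$$

Let $2r\le s$, so that $\ell\le1$ and $f=\eta$ on $B_{2r}$. Let $\Omega=B_{2r}\setminus B_r$, and let $\phi_\Omega(t)$ be the mean of $\phi(t,\cdot)$ on $\Omega$. The potential form of Poincaré's inequality, followed by the Cauchy–Schwarz inequality, gives

$$|\phi(t,x)-\phi_\Omega(t)|^2\le Cr\int_\Omega\frac{w(t,y)}{|x-y|^3}\,dy\qquad(x\in\Omega).$$

Apply (7) at the point $y$ with the test function $|\sigma(\cdot,x)|$. Since $\rho\le1+|\sigma|$ on $\Omega$,

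$$\int_0^1\rho(t,x)\,w(t,y)\,dt\le\bar w(y)+CT(x)T(y).$$

Young's convolution inequality now yields

$$\int_0^1\!\!\int_\Omega\rho|\phi-\phi_\Omega|^2\le Cr^2\int_\Omega(\mathcal E+P^2). \tag{26}$$

Take a cutoff $0\le\zeta\le1$, equal to $1$ on $B_r$ and supported in $B_{2r}$, with $|\nabla\zeta|\le C/r$. Test the continuity equation with $\zeta(\phi-\phi_\Omega)$ and use (9):

$$\int\zeta\mathcal E=-\iint\rho(\phi-\phi_\Omega)\,v\cdot\nabla\zeta+\iint\zeta\big[(\phi-\phi_\Omega)f-\phi_\Omega\sigma_t\big].$$

By (25) and (26), the first term is at most $C(E_{2r}-E_r+r^2L^3)$. By (23) and (25), the second is at most $CrL^2$. Consequently there is $\kappa\in[3/4,1)$, independent of $s$ and $r$, such that

$$E_r\le\kappa E_{2r}+CrL^3.$$

We iterate this inequality and use (22) and (25). For $r_j=2^{1-j}s$ and $j\ge0$, we obtain

$$\int_{B_{r_j}}|\nabla\Phi(t_0,x)|^4\,dx\le C\kappa^jL^{3/2}.$$

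In dimension four, Poincaré's inequality bounds the mean oscillation on a ball by the $L^4$ norm of the gradient, with a constant independent of the radius. The means of $\Phi(t_0,\cdot)$ on $B_{r_j}$ and $B_{r_{j+1}}$ therefore differ by at most $C\kappa^{j/4}L^{3/8}$. Likewise, its mean on $B_{2s}$ differs from $\int\beta_s\Phi(t_0,\cdot)$ by at most $CL^{3/8}$. Summing over $j$ and using (24), we find

$$\Phi(t_0,0)\le-cL+CL^{3/8}.$$

For small $s$ this contradicts (21), and Theorem 1.4(b) is proved. ∎
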